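\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\mathrm{span}(#1)}
\newcommand{\vopt}{\hat v_{best}}
\newcommand{\wopt}{w_{best}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How good can an oblique projection of the Bellman equation be?\\
The optimal one-step guarantee under bounded concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{scherrer} showed that the Temporal Difference (TD) fixed point and the
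Bellman Residual (BR) minimizer belong to one family of oblique projections,
indexed by a direction. We determine the best worst-case guarantee in this family
under two assumptions: the direction depends on the dynamics only through the
expected next features, as those of TD and BR do, and transition probabilities
are at most $C$ times the weights $\xi$ of the quadratic norm. With discount
$\gamma$, the ratio of the error to the best possible error can be unbounded for
TD and of order $C/(1-\gamma)$ for BR. We construct a direction for which it is
at most $\sqrt{1+\gamma^2(C-1)/(1-\gamma)^2}$, whatever the features. We prove a
lower bound for every $m$-dimensional feature space containing the constants,
which matches this value as $m\max_j\xi_j\to0$. We also solve the same problem
for methods that are nonlinear in the reward: $C-1$ becomes
$\frac C2\min(1,C-1)$, a gain of less than $\sqrt2$. Finally, when $\xi$, $C$ and
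the features are known and rewards are bounded, the guarantee of the new
direction can be approached without double sampling, from a number of transitions
independent of the number of states. With noisy rewards, no estimator with such a
sample size has a better one.
\end{abstract}

\section*{Introduction}

We study the evaluation of a fixed policy with linear features. \citet{scherrer}
compared the two standard methods, the {\bf TD fixed point} and {\bf BR
minimization}. He observed that only BR has a guarantee in terms of the
concentration coefficient $C$, and proved that the two methods project the
Bellman equation along different directions. He noted that other directions could
give new methods, and asked for bounds that take the reward into account. The
ideal direction that he identified involves the inverse of the Bellman system, so
it is not available to a one-step method. This leaves a natural question:
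\emph{how good can a direction be if it is built from the data that TD and BR use?}

We answer it in the worst case, with the exact constant. Let
$H=\gamma/(1-\gamma)$. The following table gives the ratio between the error of a
method and that of the best approximation, in the worst case over features,
weights, rewards, and chains with coefficient at most $C$.

\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\hline
TD & can be unbounded, already for $C=2$ & \citet{scherrer}\\
BR & between $\frac{\gamma^2(C-1)-1}{2(1-\gamma)}$ and $\frac{2C}{1-\gamma}$ & Proposition~\ref{prop:br}\\
Best one-step projection & $\sqrt{1+H^2(C-1)}$ & Propositions~\ref{prop:upper} and~\ref{prop:lower}\\
Best one-step method & $\sqrt{1+H^2\,\frac C2\min(1,C-1)}$ & Proposition~\ref{prop:all}\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:framework} defines these classes of methods.
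Section~\ref{sec:example} gives an example on which TD, BR and their mixtures all
lose a factor of order $C$. Section~\ref{sec:main} contains our main result: a
direction that loses only $\sqrt C$, and a lower bound that matches it for any
features containing the constants, when individual states have small weight.
Section~\ref{sec:reward} treats nonlinear methods, and Section~\ref{sec:sampling}
treats estimation from sampled transitions.

\section{Framework and Notations}
\label{sec:framework}

\paragraph{The model}
There are $N$ states, a stochastic matrix $P=(p_{ij})$, a reward $r\in\R^N$ and a
discount factor $\gamma\in(0,1)$. We write $\T u=r+\gamma Pu$ and $L=I-\gamma P$.
The {\bf value} is $v=L^{-1}r$. A prime denotes transposition, $\one$ is the
all-ones vector, and $\one_A$ is the indicator of a set $A$.

Let $\xi>0$ be a distribution on the states and $\Xi=\mathrm{diag}(\xi)$. We use
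the inner product $\langle f,g\rangle=f'\Xi g$ and its norm $\|\cdot\|_\xi$. The
{\bf concentration coefficient} of \citet{munos}, also called pushforward
concentrability, is\footnote{In \citet{scherrer} the denominator is printed as
$\xi_i$. The argument by Jensen's inequality that he invokes uses $\xi_j$. The
two agree when $\xi$ is uniform.}
\[
C(P)=\max_{i,j}\frac{p_{ij}}{\xi_j}\ \ge 1.
\]
If $M$ is stochastic, the rows of $MP$ are averages of rows of $P$, so
$C(MP)\le C(P)$.

\paragraph{Approximation scheme}
The {\bf feature} matrix $\Phi$ has size $N\times m$ and rank $m$, and $\phi(i)'$
is its $i$-th row. After a change of basis, we may assume $\Phi'\Xi\Phi=I$. The
orthogonal projection onto $\spn\Phi$ is then $\Pi=\Phi\Phi'\Xi$. We write
\[
\wopt=\Phi'\Xi v,\qquad \vopt=\Phi\wopt,\qquad e=v-\vopt,\qquad \eps=\|e\|_\xi .
\]
Every $\hat v=\Phi w$ satisfies
\begin{equation}
\label{eq:pyth}
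\|v-\hat v\|_\xi^2=\eps^2+\|\hat v-\vopt\|_\xi^2=\eps^2+\|w-\wopt\|_2^2 .
\end{equation}

\paragraph{Oblique projections}
A {\bf direction} is an $N\times m$ matrix $X$. The Bellman equation projected
along $X$ is $X'(\hat v-\T\hat v)=0$, with $\hat v\in\spn\Phi$.\footnote{When
$X'\Phi$ is invertible, this is Scherrer's equation $\hat v=\Pi_X\T\hat v$, where
$\Pi_X=\Phi(X'\Phi)^{-1}X'$. Requiring this invertibility would not change the
infimum $\alpha_{proj}$ defined below. Indeed, it holds after adding an
arbitrarily small multiple of $\Xi\Phi$ to $X$, and the error ratio varies
continuously, uniformly over the compact set of stochastic matrices with a given
$P\Phi$.} When $X'L\Phi$ is invertible, its solution is
\[
\hat v_X=\Phi(X'L\Phi)^{-1}X'r .
\]
\citet{scherrer} showed that TD and BR correspond to $X_{TD}=\Xi\Phi$ and
$X_{BR}=\Xi L\Phi$, and that $X^*=(L')^{-1}\Xi\Phi$ gives $\vopt$.

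\paragraph{One-step methods and their factor}
Fix $\gamma$, $\xi$, $\Phi$ and a number $C\ge1$. Methods may depend on these
freely. Beyond them, TD and BR use only the reward and the expected next features
$P\Phi$. We therefore call {\bf one-step method} any map
\[
(P\Phi,r)\longmapsto\hat v\in\spn\Phi .
\]
A {\bf one-step projection} is a method $\hat v=\hat v_X$ in which $X$ is an
arbitrary function of $P\Phi$. Such a method is linear in $r$.

The {\bf factor} of a method is the least $\alpha\ge1$ such that
\[
\|v-\hat v\|_\xi\le\alpha\,\|v-\vopt\|_\xi
\quad\text{for all $r$ and all $P$ with $C(P)\le C$.}
\]
It is infinite if there is no such $\alpha$, or if the method is undefined for one
of these problems. We write $\alpha_{proj}$ for the infimum of the factor over
one-step projections, and $\alpha_{all}$ for the infimum over all one-step
methods. Our lower bounds involve the quantity
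\[
\delta=mC^2\max_j\xi_j ,
\]
which equals $mC^2/N$ for uniform weights.

\section{An example where both TD and BR are poor}
\label{sec:example}

We first determine the order of the guarantee of BR. The example also covers the
convex combinations of the two directions, which underlie the residual algorithms
of \citet{baird}.

\begin{proposition}
\label{prop:br}
(1) The factor of BR is at most $2C/(1-\gamma)$.
(2) Suppose that $\gamma^2(C-1)>1$ and that some set $A$ has $\xi(A)=1/C$. There
is a problem with $C(P)=C$, one feature and $\eps>0$, such that every convex
combination $X$ of $X_{TD}$ and $X_{BR}$ satisfies
\[
\|v-\hat v_X\|_\xi\ge\frac{\gamma^2(C-1)-1}{2(1-\gamma)}\,\eps .
\]
\end{proposition}

\begin{proof}
(1) This follows the estimates of \citet{munos} and \citet{scherrer}. Jensen's
inequality gives $\|P^k\|_\xi\le\sqrt C$ for all $k\geq 0$. Hence
$\|L\|_\xi\le2\sqrt C$ and $\|L^{-1}\|_\xi\le\sqrt C/(1-\gamma)$. Since BR
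minimizes $\|L(v-\hat v)\|_\xi$, its error is at most
$\|L^{-1}\|_\xi\|Le\|_\xi\le 2C\eps/(1-\gamma)$.

(2) Let every row of $P$ be $\xi$ conditioned on $A$. The vectors $\one$ and
$u=(C\one_A-\one)/\sqrt{C-1}$ are orthonormal, and $Pu=\sqrt{C-1}\,\one$. We work
in the plane that they span, in the basis $(\one,u)$. Put
$\sigma=\gamma\sqrt{C-1}>1$ and $\tau=(1-\gamma)/(1+\sigma)<1$, and choose the
feature $\phi$ as follows (its normalization plays no role):
\[
L=\begin{pmatrix}1-\gamma&-\sigma\\0&1\end{pmatrix},\qquad
\phi=\begin{pmatrix}1\\ \tau\end{pmatrix},\qquad
L\phi=\begin{pmatrix}\tau\\ \tau\end{pmatrix}.
\]
A convex combination of $\phi$ and $L\phi$ is proportional to $x=(1,a)'$ with
$\tau\le a\le1$. The corresponding solution is $\hat v_X=\phi\,(y'v)/(y'\phi)$,
where $y=L'x=(1-\gamma,\,a-\sigma)'$ and $y'\phi=\tau(1+a)$. Let $v$ be a unit
vector of the plane orthogonal to $\phi$, and let $r=Lv$. Then $\eps=1$ and
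\[
\|v-\hat v_X\|_\xi=\frac{\|\phi\|_2\|y\|_2}{y'\phi}
\ge\frac{\sigma-a}{\tau(1+a)}\ge\frac{\sigma-1}{2\tau}
=\frac{\sigma^2-1}{2(1-\gamma)} .\qedhere
\]
\end{proof}

Having a constant among the features does not prevent this behavior. Take two
disjoint copies of the example with equal weights, the reward $(r,-r)$, and the
features $\one$ and $(\phi,-\phi)$. By symmetry the error ratio is unchanged,
while the coefficient only doubles.

\section{The best oblique projection}
\label{sec:main}

The ideal direction is the series $X^*=\sum_{t\ge0}\gamma^t(P^t)'\Xi\Phi$. We
cannot compute its terms from $P\Phi$, but we know that they lie in the polytope
\[
\K=\{M'\Xi\Phi\ :\ M\text{ is an $N\times N$ stochastic matrix}\}.
\]
This set satisfies $P'\K\subseteq\K$, since $P'M'=(MP)'$. Moreover, for a given
$X$, we can compute the moments $(P'X)'\Phi=X'P\Phi$ of its image $P'X$. We will
replace this unknown image by the smallest element of $\K$ with the same moments.

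Writing $X(j)'$ for the $j$-th row of $X$, we measure directions with the
Euclidean norm
\[
|X|^2=\tr(X'\Xi^{-1}X)=\sum_j\frac{\|X(j)\|_2^2}{\xi_j}.
\]
By Cauchy--Schwarz, $\|X'f\|_2\le|X|\,\|f\|_\xi$ for all $f\in\R^N$. Define
\begin{equation}
\label{eq:rec}
X_0=\Xi\Phi,\qquad
X_{t+1}=\argmin\big\{|X|\ :\ X\in\K,\ X'\Phi=X_t'P\Phi\big\},\qquad
X_\circ=\sum_{t\ge0}\gamma^tX_t .
\end{equation}
The feasible set is compact and convex, and it contains $P'X_t$, so the minimizer
exists and is unique. The series converges because $\K$ is bounded. The direction
$X_\circ$ depends on $P$ only through $P\Phi$, and it depends neither on $r$ nor
on $C$.

\begin{proposition}
\label{prop:upper}
For all $\gamma$, $\xi$, $\Phi$ and $P$, one has $X_\circ'L\Phi=I$. The solution
$\hat v_\circ=\Phi X_\circ'r$ of the equation projected along $X_\circ$
satisfies, for every reward,
\[
\|v-\hat v_\circ\|_\xi\le\sqrt{1+H^2\,(C(P)-1)}\ \|v-\vopt\|_\xi .
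\]
\end{proposition}

The proof uses the point $\bar X=\xi\xi'\Phi$ of $\K$, which corresponds to
$M=\one\xi'$.

\begin{lemma}
\label{lem:K}
One has $|\bar X|\le1$, and every $X\in\K$ satisfies
\[
X'\one=\Phi'\xi,\qquad |X|^2=|X-\bar X|^2+|\bar X|^2,\qquad
|P'X-\bar X|^2\le C(P)-1 .
\]
\end{lemma}

\begin{proof}
First, $|\bar X|=\|\Phi'\xi\|_2=\|\Pi\one\|_\xi\le1$. Let $X=M'\Xi\Phi$. Then
$X'\one=\Phi'\Xi M\one=\Phi'\xi$. This also holds for $\bar X$, so
$(X-\bar X)'\Xi^{-1}\bar X=(X-\bar X)'\one\xi'\Phi=0$, which gives the second
identity.

For the inequality, let $MP=(q_{ij})$ and $g_j(i)=q_{ij}-\xi_j$. The $j$-th row of
$P'X-\bar X$ is $(\Phi'\Xi g_j)'$, whose norm is $\|\Pi g_j\|_\xi\le\|g_j\|_\xi$.
Since $q_{ij}\le C(P)\xi_j$ and $\sum_jq_{ij}=1$,
\[
|P'X-\bar X|^2\le\sum_i\xi_i\sum_j\frac{(q_{ij}-\xi_j)^2}{\xi_j}
=\sum_i\xi_i\Big(\sum_j\frac{q_{ij}^2}{\xi_j}-1\Big)\le C(P)-1 .\qedhere
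\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $D_t=X_{t+1}-P'X_t$. The constraint in \eqref{eq:rec} says that $D_t'\Phi=0$.
By Lemma~\ref{lem:K}, $X_{t+1}$ is the point nearest to $\bar X$ in a convex set
that contains $P'X_t$. The Pythagorean inequality for projections onto convex
sets gives
\begin{equation}
\label{eq:D}
|D_t|^2\le|P'X_t-\bar X|^2-|X_{t+1}-\bar X|^2\le C(P)-1 .
\end{equation}
Rearranging the series, we have
\[
L'X_\circ=\sum_{t\ge0}\gamma^t(X_t-\gamma P'X_t)=\Xi\Phi+D,
\qquad\text{where}\quad D=\sum_{t\ge0}\gamma^{t+1}D_t .
\]
As $D'\Phi=0$, this shows that $X_\circ'L\Phi=I$ and that
\[
X_\circ'r=X_\circ'Lv=\wopt+D'e .
\]
By \eqref{eq:D}, $\|D'e\|_2\le|D|\,\eps\le H\sqrt{C(P)-1}\,\eps$. The result
follows from \eqref{eq:pyth}.
\end{proof}

We now show that neither a different direction nor a careful choice of features
containing the constants can improve this bound, as long as $\delta$ is small.

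\begin{proposition}
\label{prop:lower}
Let $\xi$ and $\Phi$ be arbitrary, with $\one\in\spn\Phi$. The factor $\alpha$ of
any one-step method that is linear in $r$ satisfies
$\alpha^2\ge1+H^2(C-1-\delta/4)$. Consequently,
\[
1+H^2\Big(C-1-\frac\delta4\Big)\ \le\ \alpha_{proj}^2\ \le\ 1+H^2(C-1).
\]
\end{proposition}

\begin{proof}
We may assume that $\alpha<\infty$ and $C-1>\delta/4$. Consider the polytope
\begin{equation}
\label{eq:poly}
\D=\{d\in[0,C]^N\ :\ \Phi'\Xi d=\Phi'\xi\},
\qquad\text{and for $d\in\D$ put}\quad P_d=\one d'\Xi .
\end{equation}
This polytope contains $\one$. Because $\one\in\spn\Phi$, each $d\in\D$ satisfies
$\Pi d=\one$ and $\langle d,\one\rangle=1$. So $P_d$ is stochastic, and
$C(P_d)\le C$. Moreover, $P_d\Phi=\one\xi'\Phi$ does not depend on $d$. On all
these chains the method is therefore given by a single matrix, $\hat v=Gr$. The
reward $\one$ has a constant value, hence $\eps=0$, and this forces
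$G\one=\one/(1-\gamma)$.

The affine function $d\mapsto\langle\one,G(d-\one)\rangle$ vanishes at $\one$.
Hence there is a vertex $d$ of $\D$ with
\begin{equation}
\label{eq:vertex}
\langle\one,G(d-\one)\rangle\le0 .
\end{equation}
At most $m$ coordinates of a vertex lie strictly between $0$ and $C$. Otherwise
these coordinates could be perturbed in two opposite ways while preserving the
$m$ equations. Therefore
\[
\|d\|_\xi^2=C-\sum_j\xi_jd_j(C-d_j)\ge C-\delta/4 .
\]
Take $P=P_d$ and choose the reward whose value is $v=d-\one$. Then $\vopt=0$ and
\[
\eps^2=\|d\|_\xi^2-1\ge C-1-\delta/4>0 .
\]
Also $Pv=\langle d,d-\one\rangle\one=\eps^2\one$, so
$r=(d-\one)-\gamma\eps^2\one$. By \eqref{eq:vertex},
\[
\langle\one,\hat v\rangle=\langle\one,G(d-\one)\rangle-H\eps^2\le-H\eps^2 .
\]
Thus $\|\hat v-\vopt\|_\xi\ge H\eps^2$, and \eqref{eq:pyth} gives
$\alpha^2\ge1+H^2\eps^2$. The upper bound is Proposition~\ref{prop:upper}.
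\end{proof}

For all $\gamma$ and $C$, the supremum of $\alpha_{proj}$ over state spaces,
weights and features is thus exactly $\sqrt{1+H^2(C-1)}$, and the single rule
\eqref{eq:rec} attains it. By Proposition~\ref{prop:br}, for fixed $\gamma$ and
large $C$, BR misses this value by a factor of order $\sqrt C$.

\paragraph{Scherrer's two examples}
\citet{scherrer} gave one example in favor of BR and one in favor of TD. The
direction $X_\circ$ handles both.

His Example~1 has two states and one nonconstant feature, and TD is singular there
at $\gamma=5/6$. We have $D_t'\Phi=0$, and $D_t'\one=0$ by Lemma~\ref{lem:K}.
Since $\Phi$ and $\one$ span $\R^2$, every $D_t$ vanishes. So
$\hat v_\circ=\vopt$ for all rewards and all discount factors.

In his Example~2, the chain never leaves some set $S$, and $\spn\Phi$ contains
$\one_{\{i\}}$ for each $i\in S$. TD is exact on $S$, while BR in general is not.
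We claim that $\hat v_\circ=v$ on $S$. Fix $i\in S$. From
$\Pi\one_{\{i\}}=\one_{\{i\}}$ we get $\Xi\Phi\phi(i)=\one_{\{i\}}$. As
$X_t\in\K$, the vector $\rho_t=X_t\phi(i)$ is then a probability distribution,
with $\rho_0=\one_{\{i\}}$. The constraint in \eqref{eq:rec} makes $\rho_{t+1}$
agree with $P'\rho_t$ on $S$. By induction, $P'\rho_t$ has all its mass on $S$,
and so $\rho_{t+1}=P'\rho_t$. Hence
$\hat v_\circ(i)=\sum_t\gamma^t\rho_t'r=v(i)$.

\paragraph{Relation with TD}
If the constraint $X\in\K$ is removed from \eqref{eq:rec}, the solution becomes
$X_t'=(\Phi'\Xi P\Phi)^t\Phi'\Xi$, and $\sum_t\gamma^tX_t'r$ is the Neumann series
of the TD weights. This one constraint is thus what turns TD into an optimal
method.

When $\xi$ is stationary, TD has the bound $1/\sqrt{1-\gamma^2}$ on its error
ratio, whatever $C$ \citep[see][]{tsitsiklis,yu}. If $\one\in\spn\Phi$, one can
keep both guarantees by using $X_{TD}$ when $\|\Phi'\Xi P\Phi\|_2\le1$ and
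$X_\circ$ otherwise. This test succeeds whenever $\xi$ is stationary. When it
succeeds, TD also satisfies the bound of Proposition~\ref{prop:upper}. Indeed
$\xi'e=0$, so
\[
w_{TD}-\wopt=-\gamma(I-\gamma\Phi'\Xi P\Phi)^{-1}(P'X_0-\bar X)'e ,
\]
and by Lemma~\ref{lem:K} this has norm at most $H\sqrt{C(P)-1}\,\eps$.

\paragraph{Relation with earlier work}
The bounds of \citet{yu} and \citet{scherrer} are tight for a given direction and
a given chain. \citet{liu} proposed algorithms that approximate $X^*$.
Propositions~\ref{prop:upper} and~\ref{prop:lower} solve the minimax problem over
directions, which to our knowledge had not been done.

The closest results on optimal factors are those of \citet{mou} and
\citet{amortila}. The former show that TD is optimal up to constants for
on-policy sampling in large state spaces. The latter show that off-policy TD is
optimal up to constants when the factor is expressed through $\|\Pi P\|_\xi$ and
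the least singular value of the TD system. That factor is not bounded in terms of
$C$ and $\gamma$. In a model with noisy rewards where states are seen only through
their features, \citet{amortila} also give a two-state lower bound whose value, in
our notation, is $\sqrt{1+H^2(C-1)}$. The chains $P_d$ generalize their example.
Proposition~\ref{prop:lower} differs in that it holds for arbitrary features
containing the constants and with the reward vector fully known, and
Proposition~\ref{prop:upper} provides the matching upper bound for all problems.
The order $\sqrt C/(1-\gamma)$ also appears in the analysis of \citet{xie}. Their
method is a nonlinear tournament over a finite function class, and their main
result measures misspecification in max norm, without sharp constants.

The recursion \eqref{eq:rec} has several precedents. \citet{li} propagate weights
forward in time by moment matching with least second moment, and analyze them by a
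telescoping sum like ours. Their weights are unconstrained, and with linear
features they recover fitted value iteration, which can diverge. \citet{vdl}
propagate positive weights by entropy projections, under an approximation
assumption on the occupancy ratio. Least-norm moment closures with a positivity
constraint are used in transport theory \citep{hauck}. Stabilizing value
estimation through stochastic matrices goes back to \citet{gordon}, and through
a convex constraint on the weights to \citet{kolter}. What we add is the set $\K$
and the estimate \eqref{eq:D}, which together give the optimal constant with no
dependence on $m$.

\section{Taking the reward into account}
\label{sec:reward}

A method could inspect the reward before choosing between TD and BR, or before
choosing a direction. It would then be nonlinear in $r$, and
Proposition~\ref{prop:lower} would not apply. We now determine how much this
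freedom is worth in the worst case. Let
\[
\kappa=\frac C2\,\min(1,C-1).
\]
Let $\mathcal Q$ be the set of stochastic matrices $Q$ with $Q\Phi=P\Phi$ and
$C(Q)\le C$. Write $v_Q=(I-\gamma Q)^{-1}r$ and define
\[
v^+(i)=\max_{Q\in\mathcal Q}v_Q(i),\qquad v^-(i)=\min_{Q\in\mathcal Q}v_Q(i),
\qquad \hat v_{mid}=\Pi\,\frac{v^++v^-}2 .
\]
This is a one-step method, and it uses the bound $C$. The rows of $Q$ are
constrained separately, so $v^+$ and $v^-$ can be computed by robust dynamic
programming \citep{iyengar,nilim}. Taking a midpoint, and proving its optimality
with two indistinguishable problems, are classical ideas of optimal recovery
\citep{micchelli}.

\begin{proposition}
\label{prop:all}
(1) For all $\xi$ and $\Phi$, the factor of $\hat v_{mid}$ is at most
$\sqrt{1+H^2\kappa}$.
(2) If $\one\in\spn\Phi$, then
\[
1+H^2\Big(\kappa-\frac\delta2\Big)\ \le\ \alpha_{all}^2\ \le\ 1+H^2\kappa .
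\]
\end{proposition}

\begin{proof}
Define the affine function $\ell(a,b)=a+b$ if $C\ge2$, and $\ell(a,b)=2C-a-b$ if
$C<2$. In both cases $C\ell(1,1)=4\kappa$, and
\begin{equation}
\label{eq:ell}
(a-b)^2\le C|a-b|\le C\ell(a,b)\qquad\text{for all }a,b\in[0,C].
\end{equation}

(1) Let $Q=(q_{ij})\in\mathcal Q$ and fix a state $i$. The vectors
$a_j=q_{ij}/\xi_j$ and $b_j=p_{ij}/\xi_j$ have entries in $[0,C]$ and mean $1$
under $\xi$. Averaging \eqref{eq:ell} gives $\|a-b\|_\xi^2\le4\kappa$. Hence
$|((Q-P)e)(i)|=|\langle a-b,e\rangle|\le2\sqrt\kappa\,\eps$. Since $(Q-P)\Phi=0$,
\[
v_Q-v=\gamma(I-\gamma Q)^{-1}(Q-P)v=\gamma(I-\gamma Q)^{-1}(Q-P)e ,
\]
and so $\|v_Q-v\|_\infty\le2H\sqrt\kappa\,\eps$. As $P\in\mathcal Q$, all entries
of $v^+-v$ and of $v-v^-$ lie in $[0,2H\sqrt\kappa\,\eps]$. Taking half their
difference, we obtain
\[
\|\hat v_{mid}-\vopt\|_\xi\le\Big\|\frac{v^++v^-}2-v\Big\|_\infty
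\le H\sqrt\kappa\,\eps ,
\]
and we conclude with \eqref{eq:pyth}.

(2) Only the lower bound remains, and we may assume $\kappa>\delta/2$. Let
$\Delta$ be the triangle with corners $(C,0)$, $(0,C)$, and either $(0,0)$ if
$C\ge2$ or $(C,C)$ if $C<2$. It contains $(1,1)$. We have $0\le\ell\le C$ on
$\Delta$, and $(a-b)^2=C\ell(a,b)$ at its three corners.

With $\D$ as in \eqref{eq:poly}, consider the pairs $(d^+,d^-)\in\D\times\D$ such
that $(d^+_j,d^-_j)\in\Delta$ for all $j$. They form a polytope that contains
$(\one,\one)$. Take a vertex of this polytope. A point of $\Delta$ other than a
corner can be moved both ways along some line without leaving $\Delta$. There are
only $2m$ equations to preserve, so $(d^+_j,d^-_j)$ is a corner for all but at
most $2m$ states $j$. The reward $r=d^+-d^-$ therefore satisfies $\Pi r=0$ and
\[
\|r\|_\xi^2\ge C\sum_j\xi_j\,\ell(d^+_j,d^-_j)-2\delta=4\kappa-2\delta>0 .
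\]
With this reward, the chains $P_{d^+}$ and $P_{d^-}$ give the same data
$(P\Phi,r)$. Their values are $r+H\langle d^\pm,r\rangle\one$. Both problems have
$\eps=\|r\|_\xi$, and their best approximations differ by
$H\langle d^+-d^-,r\rangle\one=H\eps^2\one$. The common output of the method is at
distance at least $H\eps^2/2$ from one of them. By \eqref{eq:pyth}, its squared
factor is at least $1+H^2\eps^2/4\ge1+H^2(\kappa-\delta/2)$.
\end{proof}

The ratio $(C-1)/\kappa$ equals $2/C$ for $1<C\le2$, and $2(C-1)/C$ for $C\ge2$.
So, for $C>1$ and in the limit $\delta\to0$, oblique projections are optimal among
all one-step methods if and only if $C=2$. In the same limit, the ratio
$\alpha_{proj}/\alpha_{all}$ is always less than $\sqrt2$, and it tends to
$\sqrt2$ as $C\to\infty$. These are worst-case statements, and they leave room for
larger gains on particular rewards.

\paragraph{The case of $\lambda$-returns}
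For $0\le\lambda<1$, TD($\lambda$) projects the equation
$v=r_\lambda+\gamma_\lambda P_\lambda v$, where
\[
r_\lambda=(I-\lambda\gamma P)^{-1}r,\qquad
P_\lambda=(1-\lambda\gamma)(I-\lambda\gamma P)^{-1}P,\qquad
\gamma_\lambda=\frac{(1-\lambda)\gamma}{1-\lambda\gamma}.
\]
We have $C(P_\lambda)\le C(P)$. The chains of our lower bounds satisfy
$P_d^2=P_d$, so they are unchanged by this transformation. Hence
Propositions~\ref{prop:upper}--\ref{prop:all} hold for methods whose data are
$(P_\lambda\Phi,r_\lambda)$, with $H$ replaced by
$\gamma_\lambda/(1-\gamma_\lambda)=(1-\lambda)H$.

\section{Estimation from single transitions}
\label{sec:sampling}

A practical drawback of BR is that it generally needs two independent successors
of each sampled state. The recursion \eqref{eq:rec} does not, since it reads $P$
only through the expectations $X_t'P\Phi$.

In this section $\gamma$, $\xi$, $\Phi$ and $C$ are known, while $P$ and $r$ are
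not. We observe independent triples $(i,R,j)$, where $i\sim\xi$, the state $j$ is
drawn from row $i$ of $P$, $|R|\le1$, and $\E[R\mid i]=r(i)$. Fix
$\eta\in(0,1]$ and integers $n,T\ge1$, and put $\omega=\eta n/(Cm(C+m))$.

Start from $X_0=\Xi\Phi$. For $t=0,\dots,T-1$, draw $n$ fresh triples. Let
$\hat Z_t$ and $\hat b_t$ be the empirical means of $X_t(i)\phi(j)'/\xi_i$ and of
$X_t(i)R/\xi_i$, and set
\[
X_{t+1}=\argmin_{X\in\K}F_t(X),\qquad
F_t(X)=|X-\bar X|^2+\omega\|X'\Phi-\hat Z_t\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The output is
$\hat v=\Phi\sum_{t<T}\gamma^t\hat b_t$.

\begin{proposition}
\label{prop:sample}
If $C(P)\le C$, this estimator uses $nT$ transitions and satisfies
\[
\big(\E\|\hat v-\vopt\|_\xi^2\big)^{1/2}\le H\sqrt{C-1+\eta}\ \eps
+\frac C{(1-\gamma)^2}\sqrt{\frac{m(C+m)}{\eta n}}+\frac{\gamma^T}{1-\gamma}.
\]
\end{proposition}

\begin{proof}
Given the earlier rounds, $\hat Z_t$ and $\hat b_t$ have means $X_t'P\Phi$ and
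$X_t'r$, and $\|X_t(i)/\xi_i\|_2^2$ has mean $|X_t|^2$. Moreover,
$\E[\|\phi(j)\|_2^2\mid i]\le C\sum_k\xi_k\|\phi(k)\|_2^2=Cm$. Therefore
\begin{equation}
\label{eq:var}
\E\|\hat Z_t-X_t'P\Phi\|_F^2\le\frac{Cm}n\,\E|X_t|^2,\qquad
\E\|\hat b_t-X_t'r\|_2^2\le\frac1n\,\E|X_t|^2 .
\end{equation}
Let $D_t=X_{t+1}-P'X_t$ and $S_t=|D_t|^2+\omega\|D_t'\Phi\|_F^2$. Expand the
quadratic function $F_t$ around its minimizer $X_{t+1}$ over $\K$. At
$P'X_t\in\K$ the linear term is nonnegative, so
\[
F_t(X_{t+1})+S_t\le F_t(P'X_t).
\]
We show by induction that $\E|X_t|^2\le C+m$. This holds at $t=0$, since
$|X_0|^2=m$. If it holds at $t$, then Lemma~\ref{lem:K}, \eqref{eq:var} and the
choice of $\omega$ give $\E F_t(P'X_t)\le C-1+\eta$. It follows that
\begin{equation}
\label{eq:S}
\E S_t\le C-1+\eta,\qquad
\E|X_{t+1}|^2\le1+\E F_t(X_{t+1})\le C+\eta\le C+m ,
\end{equation}
which completes the induction.

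Substituting $r=v-\gamma Pv$ and rearranging, we have
\[
\sum_{t<T}\gamma^t\hat b_t-\wopt
=\sum_{t<T}\gamma^{t+1}D_t'v+\sum_{t<T}\gamma^t(\hat b_t-X_t'r)-\gamma^TX_T'v .
\]
Every $X=M'\Xi\Phi$ in $\K$ satisfies $\|X'v\|_2\le\|Mv\|_\xi\le1/(1-\gamma)$.
This bounds both $\|X_T'v\|_2$ and $\|\wopt\|_2$. In particular,
\[
\|D_t'v\|_2\le|D_t|\,\eps+\|D_t'\Phi\|_F\|\wopt\|_2
\le\sqrt{S_t}\,\Big(\eps+\frac1{(1-\gamma)\sqrt\omega}\Big).
\]
By Minkowski's inequality, \eqref{eq:var} and \eqref{eq:S}, the root mean square
error is at most
\[
H\sqrt{C-1+\eta}\ \eps+\frac{\gamma\sqrt C}{(1-\gamma)^2\sqrt\omega}
+\frac1{1-\gamma}\sqrt{\frac{C+m}n}+\frac{\gamma^T}{1-\gamma}.
\]
The second term here is $\gamma$ times the middle term of the statement, and the
third is at most $1-\gamma$ times that term.
\end{proof}

Take $\eta=n^{-1/2}$ and let $n,T\to\infty$. Since $\eps\le1/(1-\gamma)$, the
bound becomes $H\sqrt{C-1}\,\eps+o(1)$, with a remainder that does not depend on
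$N$. By \eqref{eq:pyth}, this is the factor of Proposition~\ref{prop:upper}.

The gain of Section~\ref{sec:reward} disappears in this model. To show it, we
combine the two problems of \citet{amortila} with the idea, used by \citet{mou},
of hiding their difference in a large state space.

\begin{proposition}
\label{prop:samplelower}
Let $C>1$. Suppose that an estimator uses a fixed number $n$ of triples and
satisfies $\E\|\hat v-\vopt\|_\xi\le c\,\eps+\beta$ for every $N$, with $\xi$
uniform and $\Phi=\one$, on all problems with $C(P)\le C$ and (possibly random)
rewards in $[0,1]$. Then
\[
c\ge H\sqrt{C-1}-\frac{2C\beta}{\sqrt{C-1}} .
\]
\end{proposition}

\begin{proof}
Write $\hat v=\hat w\one$. Clipping $\hat w$ to $[0,1/(1-\gamma)]$ does not
increase the error, so we assume that it lies in this interval. Let
$p=\lceil N/C\rceil/N$.

In the first problem, $j$ is uniform and $R$ is an independent Bernoulli variable
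of mean $p$. Here $\eps=0$ and $\wopt=p+Hp$. In the second, a set $A$ of $pN$
states is first drawn uniformly at random; then $R=\one_A(i)$ and $j$ is uniform
on $A$. For every $A$, we have $C(P)=1/p\le C$ and $v=\one_A+H\one$, so that
$\eps=\sqrt{p(1-p)}$ and $\wopt=p+H$.

Consider a sample whose $2n$ states are distinct and in which $k$ rewards equal
$1$. Its probability in the first problem is $N^{-2n}p^k(1-p)^{n-k}$. In the
second, $A$ must contain $n+k$ given states and avoid $n-k$ others. As
$N\to\infty$, its probability is thus
\[
N^{-n}(pN)^{-n}\,p^{n+k}(1-p)^{n-k}\,(1+o(1)),
\]
uniformly over such samples. These samples have total probability $1-o(1)$ in the
first problem, so the total variation distance between the two laws tends to $0$.

The two values of $\wopt$ differ by $H(1-p)$, and $\hat w$ is bounded. The triangle
inequality then gives $H(1-p)\le c\sqrt{p(1-p)}+2\beta+o(1)$. The result follows
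since $p\to1/C$.
\end{proof}

\section{Conclusion and Future Work}

We have determined how far the oblique projection view of \citet{scherrer} can be
pushed with one-step data and a concentration coefficient at most $C$. The best
worst-case factor is $\sqrt{1+\gamma^2(C-1)/(1-\gamma)^2}$. It is attained by a
direction that differs from that of TD by one convex constraint, and it grows like
$\sqrt C$ where the factor of BR grows like $C$. The lower bound holds for every
feature space containing the constants, up to a term that vanishes with
$m\max_j\xi_j$. Methods that are nonlinear in the reward improve the worst case by
less than $\sqrt2$. They do not improve it at all when rewards are noisy and the
sample size is independent of the number of states.

Our results concern information more than computation. Each step of
\eqref{eq:rec} is a convex quadratic program over $N\times N$ stochastic matrices,
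so its cost grows with $N$ even though the sample size of
Proposition~\ref{prop:sample} does not. An implementation with the same constant
and a cost independent of $N$ would be valuable. We have also not optimized the
statistical term of that proposition. Finally, the optimal factor for a given
feature space remains open when the space does not contain the constants, or when
its dimension is comparable to the number of states.

\end{document}
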